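# Minimax rates for the conditional extreme value index under random right censoring, beyond heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional extreme value index $\gamma(x_0)\in[\gamma_-,\gamma_+]$, of arbitrary sign, from right-censored data with a covariate in a semi-metric space. The conditional hazard is generalized Pareto with Lipschitz parameters, up to a remainder of second-order exponent $\rho$. The censoring law obeys a one-sided tail bound of exponent $\kappa$ and need not be continuous in the covariate. Put $\nu=(1+\kappa)/\rho$ and $b=\max(0,-\gamma_-)/\rho$. If balls of radius $t$ have probability of order $t^D$ and $Db<2D+2$, the minimax rate is
$$n^{-1/\Theta},\qquad \Theta=\nu+D+\max(2,\,1+Db/2).$$
A closed-form estimator based on matched pairs of exceedances attains it, with tuning that depends on these exponents. When $2<Db<2D+2$, an arbitrarily small proportion of censoring worsens the rate by a power of $n$. For functional covariates with small ball probability at least $\exp(-ct^{-D})$ and $\gamma_-\neq0$, the estimator has rate $(\log n)^{-1/(D(1+b))}$. This rate is optimal for a class of infinite-dimensional designs that does not include Gaussian processes.

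**Résumé.** Nous estimons un indice des valeurs extrêmes conditionnel de signe quelconque sous censure à droite, par appariement des excès. Sous les hypothèses ci-dessus, cet estimateur atteint la vitesse minimax en dimension $D$ lorsque $Db<2D+2$, ainsi que pour certaines covariables fonctionnelles lorsque $\gamma_-\ne0$.

**Key words:** censored data; conditional extreme value index; finite endpoint; functional data; matching; minimax rate.

**AMS 2010 Mathematics Subject Classification:** 62G32; 62N02; 62C20.

## 1. Introduction

Consider $n$ independent triples distributed as $(X,Y,C)$. The covariate $X$ has law $\mu$, whose support $(\mathbf E,d)$ is a separable semi-metric space with closed balls $B(x,t)$. The response $Y>0$ and the censoring time $C\in(0,\infty]$ are independent given $X$, with conditional survival functions $\overline F(\cdot|x)$ and $\overline G(\cdot|x)$. Only $X$, $Z=\min(Y,C)$ and $\delta=\mathbf 1_{\{Y\le C\}}$ are observed.

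Fix constants $\gamma_-<\gamma_+$, $0<a_-<a_+$, $L,A,\rho>0$, $\kappa\ge0$ and $c_0\in(0,1)$.

**(A1)** There are $L$-Lipschitz functions $\gamma:\mathbf E\to[\gamma_-,\gamma_+]$ and $a:\mathbf E\to[a_-,a_+]$ with the following property. Put
$$m(y|x)=a(x)+\gamma(x)y,\qquad \Lambda(y|x)=\int_0^y\frac{ds}{m(s|x)},\qquad y^*(x)=\sup\{y:m(y|x)>0\}.$$
On $[0,y^*(x))$, the hazard rate of $Y$ given $X=x$ is
$$\lambda(y|x)=\frac{1+\varepsilon(y|x)}{m(y|x)},\qquad |\varepsilon(y|x)|\le Ae^{-\rho\Lambda(y|x)}.$$

**(A2)** For all $x$ and all $0\le y\le y'<y^*(x)$,
$$\overline G(y'|x)\ge c_0\,\overline G(y|x)\left(\frac{\overline F(y'|x)}{\overline F(y|x)}\right)^{\kappa}.$$

Under (A1), $|\log\overline F+\Lambda|\le A/\rho$, and $\overline F(\cdot|x)$ is asymptotically proportional to a generalized Pareto tail. Hence $\gamma(x)$ is the conditional extreme value index, in any of the three domains of attraction. When $\gamma(x)<0$, the endpoint $y^*(x)$ is finite and unknown. When $\kappa=0$, (A2) implies that the censoring probability is at most $1-c_0$. Neither $\varepsilon$ nor $\overline G$ is assumed continuous in $x$.

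Let $\mathcal P$ be the class of laws with marginal $\mu$ that satisfy (A1) and (A2). For a fixed $x_0\in\mathbf E$, we study
$$R_n=\inf_{\hat\gamma}\ \sup_{\mathcal P}\ \mathbb E|\hat\gamma-\gamma(x_0)|,\qquad\text{and write}\qquad \nu=\frac{1+\kappa}{\rho},\quad b=\frac{\max(0,-\gamma_-)}{\rho}.$$

Rutikanga and Diop (2021) proved asymptotic normality of a kernel Hill estimator for heavy tails, censored responses and a functional covariate. They left open the case where $Y$ is not heavy-tailed. If the remainders in their model decay polynomially and uniformly in $x$, a shift of the origin turns it into (A1) and (A2), with $a=\gamma$ and $\kappa$ a bound on the ratio of the two tail indices.

Short tails bring a new obstacle. To reach accuracy $\eta$, one must use observations within about $\eta^b$ of the endpoint, and the endpoint moves with $x$. If the censoring also varies with $x$, it changes the mixture of endpoints among the units still at risk. This change can imitate a change in $\gamma$ exactly.

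The main contribution of this paper is to find the exact order of the resulting loss (Theorem 3). The result covers $D$-dimensional covariates when $Db<2D+2$, hence every $D$ when $\gamma_-\ge-2\rho$. It also covers certain functional covariates when $\gamma_-\neq0$.

### 1.1. Literature review

Without covariates or censoring, optimal rates for the index are due to Hall and Welsh (1984) and Drees (1998). Einmahl *et al.* (2008) and Bladt and Rodionov (2023) treated censored samples in all domains of attraction. For complete data with a Euclidean covariate, local estimators of a real-valued index were studied by Daouia *et al.* (2013), Stupfler (2013) and Goegebeur *et al.* (2014). Gardes and Girard (2012) considered heavy tails with a functional covariate.

Censoring and covariates were combined, for heavy tails, by Ndao *et al.* (2016), Rutikanga and Diop (2021) and Bladt and Øhlenschlæger (2024). The closest work is Stupfler (2016), who obtained a limit law for a moving-window moment estimator in any domain of attraction. There the covariate is Euclidean, and the censoring law must itself belong to a domain of attraction and be regular in the covariate. To our knowledge, no minimax rate was available for a negative conditional index under censoring. The frontier results of Hall and Van Keilegom (2009) and Jirak *et al.* (2014) give optimal rates for the endpoint rather than for the index.

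Several of our tools have antecedents.

- Without censoring or truncation, the identity in Proposition 1 is the one behind the probability weighted moment estimator of Hosking and Wallis (1987).
- Removing a stratum-specific parameter through a moment condition is the principle of functional differencing (Bonhomme, 2012).
- Matching close covariates, and elbows of the form found here, occur in the estimation of treatment effects and variances (Gao and Han, 2020; Shen *et al.*, 2020; Kennedy *et al.*, 2024).
- Our lower bound follows the scheme of Robins *et al.* (2009), in which two nuisance functions are perturbed together. It also uses moment matching on small clusters, as do Shen *et al.* (2020) and Aronow and Lopatto (2026).

The additional difficulty here is that a shift of the endpoint is not a regular perturbation when $\gamma\le-1/2$. Moreover, (A2) does not let the censoring remove all the observations near the endpoint.

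### 1.2. Construction of the estimator

Choose bandwidths $h$ and $r\le\ell$, and a level $T$. Take finitely many disjoint Borel cells $I_k\subset B(x_0,h)$ of diameter at most $r$, and Borel sets $I_k^+\supset I_k$ of diameter at most $\ell$. Split the sample into two halves.

*Thresholds.* Let $\hat\Lambda_k$ be the Nelson–Aalen estimator computed from the first-half observations with $X_i\in I_k^+$. Put
$$t_k=\inf\{y:\hat\Lambda_k(y)\ge T\},\qquad t_k'=\inf\{y:\hat\Lambda_k(y)\ge T+1\}.$$
Discard the cell unless $t_k<t_k'<\infty$.

*Pairs.* For each second-half observation with $X_i\in I_k$ and $Z_i>t_k$, set
$$E_i=\min\Big(1,\frac{Z_i-t_k}{t_k'-t_k}\Big),\qquad \delta_i'=\delta_i\mathbf 1_{\{Z_i\le t_k'\}}.$$
Within each cell, form disjoint pairs of these observations in the order of their indices. For a pair labelled $(1,2)$, compute
$$U=\delta_1'(E_2-E_1)_++\delta_2'(E_1-E_2)_+-(\delta_1'+\delta_2')\min(E_1,E_2),\qquad W=\delta_1'\delta_2'|E_1-E_2|.$$

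*Estimator.* With $M$ the total number of pairs, define
$$\hat\gamma_n=\frac{\sum_{j=1}^MU_j}{\sum_{j=1}^MW_j},\qquad \hat\sigma_n^2=\frac{\sum_{j=1}^M(U_j-\hat\gamma_nW_j)^2}{\big(\sum_{j=1}^MW_j\big)^2}.\tag{1}$$
Set $\hat\gamma_n=0$ if its denominator vanishes. Let $\tilde\gamma_n$ be the projection of $\hat\gamma_n$ on $[\gamma_-,\gamma_+]$.

Section 2 states the results, Section 3 gives examples and Section 4 lists what remains open. The proofs are in the Appendix, Section 5.

## 2. Assumptions and asymptotic results

We write $\lesssim$ and $\asymp$ for bounds up to constants that depend only on the constants in the assumptions. Such bounds are asserted for $n$ large, or $\eta$ small.

The estimator rests on an exact identity.

**Proposition 1.** *Let $(E_i,\delta_i')$, $i=1,2$, be independent right-censored observations. Suppose that lifetime $i$ has hazard $1/m_i$ on $[0,1]$, with $m_i$ bounded away from $0$ and $\infty$. Suppose that it is censored by an independent variable with an arbitrary law on $[0,1]$. Then*
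$$\mathbb EU=\mathbb E\big[\delta_1'\delta_2'\,\mathrm{sign}(E_2-E_1)\{m_2(E_2)-m_1(E_1)\}\big].$$
*In particular, if $m_1(s)=m_2(s)=\sigma+\gamma s$, then $\mathbb E(U-\gamma W)=0$, whatever $\sigma$ and the two censoring laws are.*

Put $\Omega=1+\int_0^Te^{-\gamma_-s}ds$. The condition on the tuning parameters is the following.

**(A3)** As $n\to\infty$, we have $h\to0$, $T\to\infty$, $\ell T\Omega\to0$ and
$$\frac{n\min_k\mu(I_k^+)\,e^{-(1+\kappa)T}}{T\log n}\to\infty.$$

Only the sets $I_k^+$ must contain many exceedances. Most of the cells $I_k$ may contain none. Define
$$B_n=h+r\Omega+e^{-\rho T},\qquad n_k=n\mu(I_k)e^{-(1+\kappa)T},\qquad M_n=\sum_k\min(n_k,n_k^2).$$

**Theorem 1.** *Suppose (A1)–(A3) hold.*

1. *$\sup_{\mathcal P}\mathbb E|\tilde\gamma_n-\gamma(x_0)|\lesssim B_n+M_n^{-1/2}$.*
2. *If $M_n\to\infty$ and $MB_n^2\to0$ in probability, then $(\hat\gamma_n-\gamma(x_0))/\hat\sigma_n\xrightarrow{D}\mathcal N(0,1)$.*
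3. *Over laws without censoring, both statements hold with $r\Omega$ replaced by $(r\Omega)^2$ in $B_n$.*

**Confidence intervals.** Under the conditions of part 2, $\hat\gamma_n\pm1.96\,\hat\sigma_n$ has asymptotic level 95%. The formula is the same in the three domains of attraction and involves no estimate of the censoring law.

The lower bound for short tails uses a geometric condition.

**(A4)** There is $K$ such that, for every small $r$, one can find countably many $(K/r)$-Lipschitz functions $\psi_k\ge0$ on $\mathbf E$ with $\sum_k\psi_k=1$. Each set $\{\psi_k>0\}$ has diameter at most $r$, and each point belongs to at most $K$ of these sets.

For $\eta>0$, let
$$N_1=n\eta^\nu\mu(B(x_0,\eta)),\qquad N_2=n\eta^\nu\sup_x\mu(B(x,\eta^{1+b})).$$

**Theorem 2.** *For every integer $J\ge1$ there is $c>0$ such that, for all $n$ and all $\eta\le c$, either of the following conditions implies $R_n\ge c\eta$:*

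1. *$\eta^2N_1\le c$;*
2. *$\gamma_-<0$, (A4) holds, and $N_1(\eta^2N_2+N_2^J)\le c$.*

Together, the two theorems give our main result.

**Theorem 3.**

1. *Suppose $\mu(B(x,t))\asymp t^D$ uniformly in $x\in\mathbf E$ and $t\le1$, for some $D>0$. If $Db<2D+2$, then*
$$R_n\asymp n^{-1/\Theta},\qquad\Theta=\nu+D+\max(2,\,1+Db/2).$$
2. *Suppose $\gamma_-\ne0$ and $-\log\mu(B(x_0,t))\lesssim t^{-D}$ for small $t$. Then*
$$R_n\lesssim(\log n)^{-1/(D(1+b))}.$$
*If also (A4) holds and $-\log\sup_x\mu(B(x,t))\gtrsim t^{-D}$ for small $t$, this is the exact order of $R_n$.*

*In both cases $\tilde\gamma_n$, suitably tuned, attains the upper bound.*

For $\kappa=0$, let $R_n^0$ be the minimax risk over the laws in $\mathcal P$ with $C=\infty$.

**Corollary 1.** *Let $\kappa=0$, and let $c_0<1$ be arbitrarily close to $1$. In the setting of Theorem 3(1), if $2<Db<2D+2$, then $R_n/R_n^0$ grows at least as a positive power of $n$. Under all the assumptions of Theorem 3(2), if $\gamma_-<0$, it grows at least as a positive power of $\log n$.*

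Call an estimator *radial* if it is a function of $(d(x_0,X_i),Z_i,\delta_i)_{i\le n}$. This includes every estimator built from weights $K(d(x_0,X_i)/h)$, provided its bandwidth and threshold are deterministic or computed from these same data.

**Theorem 4.** *Let $X$ be uniform on the Euclidean unit ball of $\mathbb R^D$, with $D\ge3$, $x_0=0$ and $\gamma_-<0$. Every radial estimator satisfies*
$$\sup_{\mathcal P}\mathbb E|\hat\gamma-\gamma(0)|\gtrsim n^{-1/(\nu+D+2+Db)}.$$

Since $2+Db>\max(2,1+Db/2)$, radial estimators miss the rate of Theorem 3(1) by a power of $n$ in this setting.

**Remark 1.** The formula for $\Theta$ does not change at $\gamma_-=-1/2$, where the generalized Pareto model ceases to be regular. The elbow is at $\gamma_-=-2\rho/D$.

**Remark 2.** When $Db\ge2D+2$, the proof of Theorem 3(1) gives $n^{-1/\Theta}\lesssim R_n\lesssim n^{-1/\Theta'}$ for every $\Theta'>\nu+Db$. We do not determine the rate in that range.

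## 3. Examples and applications

### 3.1. Euclidean covariates

Let $X$ have a density bounded away from $0$ and $\infty$ on $[0,1]^p$, and let $a$ and $\gamma$ be Hölder of order $s\le1$. Theorem 3(1) applies with $d(x,x')=\|x-x'\|^s$ and $D=p/s$, provided $Db<2D+2$.

For a numerical case, take $X$ uniform on the unit ball of $\mathbb R^4$, $x_0=0$, $s=1$ and $\kappa=0$. Take $\gamma_-=-1$ and $\rho=1$, which allows densities that jump at the endpoint.

| Problem | Rate |
|---|---|
| Minimax rate without censoring | $n^{-1/7}$ |
| Minimax rate with at most 1% censoring | $n^{-1/8}$ |
| Radial estimators with at most 1% censoring | no better than $n^{-1/11}$ |

The first line follows from the proofs of Corollary 1 and Theorem 2(1). The latter uses no censoring when $\kappa=0$.

### 3.2. Functional covariates

Let $s_{jk}$ be the tent function of height one on $[k2^{-j},(k+1)2^{-j}]$. With independent uniform signs, consider the continuous random curve
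$$X=\sum_{j\ge0}2^{-j/D}\sum_{0\le k<2^j}\pm s_{jk},$$
with the supremum distance. If the signs of two curves first differ at level $j$, their distance is of order $2^{-j/D}$. For the lower bound, evaluate the curves at the midpoint of a tent where the signs differ.

Fixing the signs at all levels below $j$ therefore gives sets of probability $2^{1-2^j}$. Their diameters are $O(2^{-j/D})$ and their mutual distances are $\gtrsim2^{-j/D}$. Their indicators verify (A4), and $-\log\mu(B(x,t))\asymp t^{-D}$ uniformly in $x$.

Thus both bounds of Theorem 3(2) apply. In particular, its upper bound cannot be improved from the small ball condition at $x_0$ alone.

## 4. Conclusion and further work

Comparing exceedances two at a time removes the unknown scale or endpoint, whatever the two censoring laws are. In the ranges covered by Theorem 3, the resulting estimator is rate optimal. For sufficiently short tails, even very light covariate-dependent censoring changes the exponent of the rate.

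Three questions remain. The first is the rate when $Db\ge2D+2$. The second is the rate for short tails with Gaussian functional covariates, where we only have the upper bound. The third is adaptation, since our tuning uses $\gamma_-$, $\rho$, $\kappa$ and $D$. We have not studied finite-sample performance.

## 5. Appendix

### 5.1. Preliminary

#### Thresholds and number of pairs

Pick $x_k\in I_k$ and define $\bar y_k$ by $\Lambda(\bar y_k|x_k)=T+2A/\rho+3$.

**Lemma 1.** *Suppose (A1)–(A3) hold. For $x,x'\in I_k^+$ and $y\le\bar y_k$,*
$$\frac{m(y|x')}{m(y|x)}=1+O(d(x,x')\Omega),\qquad \mathbb P(Z>\bar y_k|X=x)\gtrsim e^{-(1+\kappa)T}.\tag{2}$$
*For each $k$, with probability at least $1-n^{-3}$, we have $t_k<t_k'\le\bar y_k$ and, for all $x\in I_k$,*
$$\Lambda(t_k|x)=T+O(1),\qquad \tfrac13\le\Lambda(t_k'|x)-\Lambda(t_k|x)\le2.\tag{3}$$

**Proof of Lemma 1.** At $x_k$ we have $m=ae^{\gamma\Lambda}$, $y/m=\int_0^\Lambda e^{-\gamma s}ds$ and $a/m=1-\gamma y/m$. Hence $(1+y)/m(y|x_k)\lesssim\Omega$ on $[0,\bar y_k]$. The Lipschitz conditions and $\ell\Omega\to0$ give the first part of (2). Uniformly on $[0,\bar y_k]\times I_k^+$, it follows that $\Lambda(y|x)-\Lambda(y|x_k)=O(\ell\Omega T)=o(1)$ and
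$$|\lambda(y|x)m(y|x_k)-1|\le2Ae^{-\rho\Lambda(y|x_k)}+O(\ell\Omega).\tag{4}$$
The second part of (2) follows from $\overline G\ge c_0\overline F^\kappa$.

Let $2q$ be the expected number of first-half observations in $I_k^+$ with $Z>\bar y_k$. By (A3), $q/(T\log n)\to\infty$. By Chernoff's bound, at least $q$ of these units are at risk throughout $[0,\bar y_k]$, except with probability $e^{-q/4}$.

Given the covariates, the compensator $\Lambda^*$ of $\hat\Lambda_k$ is the integral of the average hazard of the units at risk. Stop $\hat\Lambda_k-\Lambda^*$ at $\bar y_k$, or when fewer than $q$ units remain. This martingale has jumps at most $1/q$ and predictable variation $O(T/q)$.

Bernstein's inequality for martingales (Shorack and Wellner, 1986, Appendix B) says the following. If the jumps are at most $j$ in size and the predictable variation is at most $v$, the supremum norm exceeds $s$ with probability at most $2\exp\{-s^2/(2v+2js)\}$. Thus $\sup_{[0,\bar y_k]}|\hat\Lambda_k-\Lambda^*|\le1/4$, and the risk set stays nonempty, with probability at least $1-n^{-3}$.

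On this event, (4) gives $|\Lambda^*-\Lambda(\cdot|x_k)|\le2A/\rho+o(1)$, so $t_k'\le\bar y_k$. Since $\Lambda^*$ is continuous, $\Lambda^*(t_k)$ and $\Lambda^*(t_k')$ are within $1/4$ of $T$ and $T+1$. This gives the first part of (3). By (4) again, $d\Lambda^*/d\Lambda(\cdot|x)=1+o(1)$ on $[t_k,t_k']$, which gives the second. ∎

**Lemma 2.** *Suppose (A1)–(A3) hold. Let $S_k$ count the second-half observations with $X_i\in I_k$ and $Z_i>\bar y_k$. For some $c>0$,*
$$\mathbb P\Big(\sum_k\lfloor S_k/2\rfloor<cM_n\Big)\lesssim1/M_n.$$

**Proof of Lemma 2.** A binomial variable $S$ with mean $s$ and at least two trials satisfies
$$\mathrm{Var}\lfloor S/2\rfloor\lesssim\min(s,s^2)\asymp\mathbb E\lfloor S/2\rfloor.$$
For $s\le2$, use $\mathbb P(S\ge2)\gtrsim s^2$ and $\lfloor S/2\rfloor^2\le S(S-1)$. For $s>2$, use $|\lfloor S/2\rfloor-S/2|\le1/2$.

Increasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). So the variance of the sum is at most a constant times its mean. By (2), this mean is $\gtrsim M_n$. Chebyshev's inequality completes the proof. ∎

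#### A family of short-tailed laws

For the rest of Section 5.1, let $\gamma_-<0$. Fix $a_0\in(a_-,a_+)$ and put
$$\alpha=-1/\gamma_-,\quad \beta=\tfrac12\min(\alpha,1),\quad \theta=a_0\alpha,\quad u=\theta\eta^b,\quad t=\theta-u,\quad r=\eta^{1+b}.$$
On $[0,t)$, let $Y$ and $C$ have hazards $\alpha/(\theta-y)$ and $\kappa\alpha/(\theta-y)$, for every $x$. Then $\mathbb P(Z\ge t|X)=\eta^\nu$. Beyond $t$ we use the *depth* $v=(\theta-y)/u$, which decreases from $1$ as $y$ increases.

The laws beyond $t$ are specified by an exponent $\alpha_*\in[\alpha,2\alpha]$, a shift $\zeta\in[0,3\eta]$, and a nondecreasing left-continuous function $\Gamma:(\zeta,1]\to[0,1]$. Given $Z\ge t$, the depths of $Y$ and $C$ are independent. For $\zeta<v\le1$, they are less than $v$ with respective probabilities
$$\Big(\frac{v-\zeta}{1-\zeta}\Big)^{\alpha_*}\qquad\text{and}\qquad(1-\zeta)^{\alpha_*}\Gamma(v).$$
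Thus $C$ has an atom at $t$. Its mass beyond the endpoint is placed at $+\infty$.

Let $P(\alpha_*,\zeta,\Gamma)$ be the joint law of the depth of $Z$ and of $\delta$, given $Z\ge t$. It is determined by the at-risk function and the density of failures,
$$\overline H(v)=(v-\zeta)_+^{\alpha_*}\Gamma(v),\qquad \alpha_*(v-\zeta)_+^{\alpha_*-1}\Gamma(v),\tag{5}$$
and it is affine in $\Gamma$. Here $s_+^p=0$ for $s\le0$, whatever the sign of $p$.

Fix $c_0<c_1<c_2<1$, and call $\Gamma$ *admissible* if its values lie in $[c_1,c_2]$. Below, $\tau>0$ is a small constant, chosen before $\eta$.

**Lemma 3.** *Let $\alpha_*$, $\zeta$ and $\Gamma$ depend measurably on $x$. Suppose that $\Gamma$ is admissible, $0\le\alpha_*-\alpha\le\alpha\tau\eta$ and $0\le\zeta\le3\tau\eta$. Suppose also that $\alpha_*$ and $u\zeta$ are $O(\tau)$-Lipschitz. For $\tau$ small, the resulting law belongs to $\mathcal P$, with $\gamma=-1/\alpha_*$.*

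**Proof of Lemma 3.** Take $a=(\theta-u\zeta)/\alpha_*$. The range and Lipschitz conditions on $a$ and $\gamma$ hold. Beyond $t$, $\varepsilon=0$. Before $t$, $1+\varepsilon=(\alpha/\alpha_*)(1-\zeta/v)$ with $v\ge1$, so $|\varepsilon|\le4\tau\eta$. Also $e^{-\rho\Lambda(t|x)}\sim\eta$. Hence (A1) holds if $\tau<A/8$.

Before $t$, $\overline G=\overline F^\kappa$. From $t$ to the endpoint, $\overline G$ is multiplied by a factor at least $(1-\zeta)^{\alpha_*}c_1\ge c_0$. This gives (A2). ∎

Write $\mathsf H^2(P,\tilde P)=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$. This quantity is jointly convex, is subadditive over products, and does not increase under a Markov kernel.

Multiplying two functions $\Gamma$ by the same nondecreasing $[0,1]$-valued factor amounts to further independent censoring, so it does not increase $\mathsf H^2$. When the factor is $\mathbf 1_{\{v>\omega\}}$, we say that the laws are *stopped at $\omega$*.

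**Lemma 4.** *Consider two laws of the form (5), with admissible and absolutely continuous $\Gamma$ and $\tilde\Gamma$. Put $\lambda_1=\alpha_*/(v-\zeta)$ and $\lambda_2=(\log\Gamma)'$, and similarly with tildes. If both laws are stopped at $\omega\ge\max(\zeta,\tilde\zeta)$, then*
$$\mathsf H^2\lesssim\big(\overline H(1)-\tilde{\overline H}(1)\big)^2+\int_\omega^1\sqrt{\overline H\,\tilde{\overline H}}\ \sum_{j=1}^2\Big(\sqrt{\lambda_j}-\sqrt{\tilde\lambda_j}\Big)^2dv.\tag{6}$$
*If they differ only in their shifts and are stopped at any $\omega\in(0,1)$, then*
$$\mathsf H^2\lesssim\eta^2\omega^{2\beta-2}.\tag{7}$$

**Proof of Lemma 4.** Let $s=(\overline H\tilde{\overline H})^{1/2}$. The Hellinger affinity on depths less than $1$ is $s(\omega)+\int_\omega^1s\sum_j(\lambda_j\tilde\lambda_j)^{1/2}$. On the other hand,
$$s(1)=s(\omega)+\int_\omega^1s\sum_j(\lambda_j+\tilde\lambda_j)/2.$$
Subtracting shows that $\mathsf H^2$ equals the integral in (6) plus the squared Hellinger distance between Bernoulli laws with parameters $\overline H(1)$ and $\tilde{\overline H}(1)$. These parameters stay away from $0$ and $1$, which gives (6).

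For $\omega\ge6\eta$, (6) bounds the distance in (7) by $O(\eta^2+\eta^2\int_\omega^1v^{\alpha-3}dv)=O(\eta^2\omega^{2\beta-2})$. For $\omega<6\eta$, add to the bound at $6\eta$ the probability $O(\eta^\alpha)$ of a depth below $6\eta$. The total is $O(\eta^{2\beta})=O(\eta^2\omega^{2\beta-2})$. ∎

#### Two priors

The aim is to let censoring act slightly more on the units with a high endpoint, so as to cancel a change in the index.

Take $(\psi_k)$ from (A4) at scale $r$, and let $\mathcal K(x)=\{k:\psi_k(x)>0\}$. Fix $\Gamma_*(v)=c_3+c_4v^\beta$, with $c_1<c_3<c_3+c_4<c_2$. Choose a set $\mathcal Q$ of $J+1$ points in $(0,1)$ such that $c_3q^K>c_1$ for all $q\in\mathcal Q$. By Lagrange interpolation there is a function $\mathcal L$ on $\mathcal Q$ such that, for $q$ uniform on $\mathcal Q$,
$$\mathbb E[\mathcal L(q)f(q)]=f(0)\quad\text{for every polynomial $f$ of degree at most $J$.}\tag{8}$$

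Under the law $\Pi_0$, each $k$ carries the following variables, all independent:

- $\xi_k$, Bernoulli with parameter $1/2$;
- $\omega_k$, with density $\pi(\omega)=\beta\omega^{\beta-1}$ on $(0,1)$;
- $q_k$, uniform on $\mathcal Q$;
- $\upsilon_{k1}$ and $\upsilon_{k2}$, uniform on $[0,1]$.

Let $g_k(v)=1$ for $v>\omega_k$ and $g_k(v)=q_k$ for $v\le\omega_k$. Its mean is $\bar g(v)=\bar q+(1-\bar q)v^\beta$, where $\bar q=\mathbb Eq_k$. Under $\Pi_1$, the blocks for different $k$ remain independent, and each has density
$$\mathcal D=1-2\tau(2\xi-1)\,\mathcal L(q)\,\frac{(\omega\bar g(\omega))'}{\pi(\omega)}\tag{9}$$
with respect to its law under $\Pi_0$. This density is $1+O(\tau)$, and it leaves the law of $\omega$ unchanged. Define
$$S(x)=\sum_k\psi_k(x)\xi_k,\qquad g_x=\prod_{k\in\mathcal K(x)}g_k,\qquad V(x)=\sum_{j=1}^22\,\mathrm{dist}\Big(\sum_k\min(1,K\psi_k(x))\,\upsilon_{kj},\ \mathbb Z\Big).$$
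The functions $S$ and $V$ are $O(1/r)$-Lipschitz. At each $x$, some coefficient $\min(1,K\psi_k(x))$ equals $1$. Hence $V(x)$ is a sum of two independent uniform variables, with density $p(s)=\min(s,2-s)_+$.

Let $\mathbb E_{[v]}$ denote expectation when the $\xi_k$ are independent Bernoulli variables with parameter $1/2-\tau v$, independent of $V$. By (8), $\mathbb E_{\Pi_0}[\mathcal L(q_k)g_k(v)|\omega_k]=\mathbf 1_{\{\omega_k<v\}}$. So (9) gives
$$\mathbb E_{\Pi_1}[g_k(v)\xi_k]=\bar g(v)(\tfrac12-\tau v),\qquad \mathbb E_{\Pi_1}g_k(v)=\bar g(v).$$
Therefore, for every function $f\ge0$,
$$\begin{aligned}\mathbb E_{\Pi_1}[g_x(v)f(S,V)]&=\bar g(v)^{|\mathcal K(x)|}\,\mathbb E_{[v]}f(S,V),\\ \mathbb E_{\Pi_0}[g_x(v)f(S,V)]&=\bar g(v)^{|\mathcal K(x)|}\,\mathbb E_{[0]}f(S,V).\end{aligned}\tag{10}$$

Next, with $\mathrm B$ the Beta function, put
$$\Delta=\tau(\eta-d(x,x_0))_+,\qquad\vartheta=\alpha\tau\Delta,\qquad c_\vartheta=\frac{\mathrm B(\alpha+\vartheta+1,\,2-\vartheta)}{\mathrm B(\alpha+1,\,2)}.$$
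For $s\ge\eta$, let $\phi(s)=s$ and $\varpi(s)=s^{-\vartheta}/c_\vartheta$. For $s<\eta$, let
$$\phi(s)=\eta(s/\eta)^{2/(2-\vartheta)},\qquad \varpi(s)=\frac{\eta^{-\vartheta}}{(1-\vartheta/2)c_\vartheta}.$$
The map $\phi$ is $O(1)$-Lipschitz in $(s,\vartheta)$, and $\varpi=1+o(1)$ uniformly. On $(0,\eta)$, the density of $\phi(V)$ is $(1-\vartheta/2)\,s\,(s/\eta)^{-\vartheta}$. Hence
$$\mathbb E[\varpi(V)f(\phi(V))]=c_\vartheta^{-1}\,\mathbb E[V^{-\vartheta}f(V)].\tag{11}$$

Where $\Delta=0$, both hypotheses use $P(\alpha,0,\Gamma_*)$. Where $\Delta>0$, they use
$$\begin{aligned}P_x^0&=P\big(\alpha,\ \Delta(S+V),\ \Gamma_*g_x\Upsilon\big)&&\text{under }\Pi_0,\\ P_x^1&=P\big(\alpha+\vartheta,\ \Delta(S+\phi(V)),\ \Gamma_*g_x\varpi(V)\big)&&\text{under }\Pi_1.\end{aligned}\tag{12}$$
The factor $\Upsilon$ is given by the next lemma, which shows that a single observation carries no information.

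**Lemma 5.** *For each $x$ with $\Delta>0$, there is a function $\Upsilon(v)$, depending also on $(S,V)$, with the following properties. It is absolutely continuous on $\Delta(S+V)<v\le1$, where*
$$\Upsilon(1)=1+O(\Delta),\qquad |(\log\Upsilon)'(v)|\lesssim\min(v,\Delta)/v.\tag{13}$$
*Moreover, $\mathbb E_{\Pi_0}P_x^0=\mathbb E_{\Pi_1}P_x^1$, and both families in (12) define laws in $\mathcal P$.*

**Proof of Lemma 5.** We seek $\Upsilon=\max(v,\Delta)^\vartheta(1+\chi)$, with
$$\chi=2^{|\mathcal K(x)|}\,\mathbf 1_{\{S=0\}}\,\{\chi_0(v)+\chi_1(v)V\}.$$
Put $w=v/\Delta$ and
$$\Phi_\vartheta(w)=c_\vartheta^{-1}\mathbb E[V^{-\vartheta}(w-V)_+^{\alpha+\vartheta}],\qquad \Psi(w)=\mathbb E[V(w-V)_+^\alpha].$$
By (5), (10) and (11), the two mixtures coincide if, for the derivatives of order $j=0,1$,
$$\chi_0\Phi_0^{(j)}(w)+\chi_1\Psi^{(j)}(w)=\max(w,1)^{-\vartheta}\,\mathbb E_{[v]}\Phi_\vartheta^{(j)}(w-S)-\mathbb E_{[0]}\Phi_0^{(j)}(w-S).\tag{14}$$
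With $e_i=\mathbb E[V^i(w-V)_+^{\alpha-1}]$, the determinant of this system is $\alpha(e_0e_2-e_1^2)>0$. So it has a unique solution, which is continuous in $v$. To obtain (13), it suffices to prove
$$|\chi|+|v\,\partial_v\chi|\lesssim\min(v,\Delta)\quad\text{when }V<w.\tag{15}$$

*Case $w\le1$.* By the choice of $c_\vartheta$, we have $\Phi_\vartheta(w)=\Phi_0(w)=\mathrm B(\alpha+1,2)w_+^{\alpha+2}$. Also $\Psi(w)=\mathrm B(\alpha+1,3)w_+^{\alpha+3}$. So (14) reads
$$\chi_0+\frac{2}{\alpha+3-j}\,w\chi_1=(\mathbb E_{[v]}-\mathbb E_{[0]})(1-S/w)_+^{\alpha+2-j},\qquad j=0,1.$$
The probabilities under $\mathbb E_{[v]}$ are polynomials in $v$ of degree at most $K$, and both exponents exceed $1$. Hence the right-hand sides are $O(v)$, and they remain so after applying $v\,d/dv$. The same then holds for $\chi_0$ and $w\chi_1$. Since $V<w$, (15) follows.

*Case $1\le w\le6$.* A change of variable gives
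$$\Phi_\vartheta^{(j)}(w)=c_\vartheta^{-1}(\alpha+\vartheta)^jw^{\alpha+1-j}\int_0^1(1-s)^{\alpha+\vartheta-j}s^{-\vartheta}p(ws)\,ds.$$
The density $p$ is Lipschitz, and the kernel in this integral is within $O(\vartheta)$ in $L^1$ of its value at $\vartheta=0$. Thus $\Phi_\vartheta^{(j)}-\Phi_0^{(j)}$, which vanishes on $(-\infty,1]$, has Lipschitz norm $O(\vartheta)$ on $(-\infty,6]$.

The same formula shows that $\Phi_0^{(j)}$ and $\Psi^{(j)}$ are Lipschitz there. As $v=\Delta w$, the right-hand sides of (14) have Lipschitz norm $O(\Delta)$ in $w\in[1,6]$. The determinant is bounded below on this interval, and (15) follows.

*Case $w\ge6$.* Put $z=1/w$ and $\Sigma=S+V\le3$, so that $\Delta=zv$ and $\vartheta=\alpha\tau zv$. Divide equation $j$ of (14) by $\alpha^jw^{\alpha-j}$. Then replace the second equation by the difference of the two, divided by $z$. The system becomes
$$\begin{aligned}\mathbb E[(1-zV)^\alpha(\chi_0+\chi_1V)]&=c_\vartheta^{-1}\mathbb E_{[v]}[V^{-\vartheta}(1-z\Sigma)^{\alpha+\vartheta}]-\mathbb E_{[0]}(1-z\Sigma)^\alpha,\\ \mathbb E[V(1-zV)^{\alpha-1}(\chi_0+\chi_1V)]&=c_\vartheta^{-1}\mathbb E_{[v]}[V^{-\vartheta}(\tau v+\Sigma)(1-z\Sigma)^{\alpha+\vartheta-1}]-\mathbb E_{[0]}[\Sigma(1-z\Sigma)^{\alpha-1}].\end{aligned}$$
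Regard $(z,v)$ as free variables in $[0,1/6]\times[0,1]$. All coefficients are smooth, with derivatives bounded uniformly in $x$. The matrix is invertible throughout, its determinant at $z=0$ being $\mathrm{Var}\,V$.

Both right-hand sides vanish at $v=0$. Both also vanish at $z=0$, the second because
$$\tau v+\mathbb E_{[v]}S-\mathbb E_{[0]}S=\tau v\Big(1-\sum_k\psi_k(x)\Big)=0.$$
By Taylor's formula, $\chi_i=zv\,h_i(z,v)$, with $h_i$ bounded in $C^1$. Substituting $z=\Delta/v$ gives (15).

Finally, $\min(v,\Delta)/v\le\eta^{1-\beta}v^{\beta-1}$, whereas $(\log\Gamma_*)'\asymp v^{\beta-1}$. Hence $\Upsilon=1+o(1)$ and $\Gamma_*\Upsilon$ is increasing, so both censoring functions in (12) are admissible. For both shifts, $u\zeta$ has Lipschitz constant $O(u\tau+u\tau\eta/r)=O(\tau)$. Lemma 3 applies. ∎

A small group of observations carries little information, even when some of them fall very near the endpoint. The reason is (8): it makes the difference between the priors act as if the censoring at depth $\omega_k$ were total.

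**Lemma 6.** *For $j\le J$ and any points $x_1,\dots,x_j$ with $\Delta>0$,*
$$\mathsf H^2\Big(\mathbb E_{\Pi_0}\bigotimes_iP_{x_i}^0,\ \mathbb E_{\Pi_1}\bigotimes_iP_{x_i}^1\Big)\lesssim\eta^2.$$

**Proof of Lemma 6.** We pass through the intermediate law $\mathbb E_{\Pi_0}\bigotimes_iP_{x_i}^1$.

*Changing $P^0$ to $P^1$.* It suffices to bound $\mathbb E_{\Pi_0}\mathsf H^2(P_x^0,P_x^1)$. The event $V<\eta$ has probability $\eta^2/2$. Outside it, the two shifts have a common value $\zeta$. Remove the common factor $g_x$, and use (6) with $\omega=\zeta$ together with (13). This gives
$$\mathsf H^2\lesssim\eta^2(1+\log^2V)+\vartheta^2\int_\zeta^1(v-\zeta)^{\alpha-1}dv+\int_0^1v^\alpha\,\frac{(\eta/v)^2}{v^{\beta-1}}\,dv.$$
The expectation is $O(\eta^2)$, because $\beta<\alpha$.

*Changing $\Pi_0$ to $\Pi_1$.* At most $JK$ blocks are involved. By the triangle inequality, it suffices to change the law of a single block $k$. Condition on all the variables except $(\xi_k,q_k)$, and write $\omega=\omega_k$.

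Let $Q_{\xi,q}=\bigotimes_iP^1_{x_i}$ when $(\xi_k,q_k)=(\xi,q)$. Each factor is affine in $q$, so $Q_{\xi,q}$ is a polynomial in $q\in[0,1]$ of degree at most $J$. By (8),
$$\mathbb E[\mathcal L(q)Q_{\xi,q}]=Q_{\xi,0}.$$
Let $Q$ and $\tilde Q$ be the mixtures over $(\xi,q)$ before and after the change. This identity and (9) give
$$Q\gtrsim Q_{0,0}+Q_{1,0},\qquad \tilde Q-Q=-\tau\,\frac{(\omega\bar g(\omega))'}{\pi(\omega)}\,(Q_{1,0}-Q_{0,0}).$$
Consequently,
$$\mathsf H^2(Q,\tilde Q)\le\int\frac{(d\tilde Q-dQ)^2}{dQ}\lesssim\frac{\mathsf H^2(Q_{0,0},Q_{1,0})}{\pi(\omega)^2}.$$

In $Q_{0,0}$ and $Q_{1,0}$, the factors with $k\notin\mathcal K(x_i)$ coincide. The other factors are stopped at $\omega$ and differ only in their shifts. After removing the common factors $g_{k'}$, $k'\ne k$, we may apply (7). Integrating over $\omega$, the bound becomes a constant times
$$\eta^2\int_0^1\frac{\omega^{2\beta-2}}{\pi(\omega)}\,d\omega=\frac{\eta^2}{\beta^2}.\qquad∎$$

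### 5.2. Proof of main results

**Proof of Proposition 1.** Let $\overline H_i(s)=\mathbb P(E_i>s)$. Under independent censoring, the density $f_i$ of uncensored values satisfies $\overline H_i=m_if_i$ almost everywhere. By Fubini's theorem,
$$\begin{aligned}\mathbb E[\delta_1'(E_2-E_1)_+]&=\iint_{s<s'}f_1(s)\overline H_2(s')=\iint_{s<s'}f_1(s)f_2(s')\,m_2(s'),\\ \mathbb E[\delta_2'\min(E_1,E_2)]&=\iint_{s<s'}\overline H_1(s)f_2(s')=\iint_{s<s'}f_1(s)f_2(s')\,m_1(s).\end{aligned}$$
Subtract, and add the same identity with the labels exchanged. ∎

**Proof of Theorem 1.** Write $\gamma=\gamma(x_0)$. Let $\mathcal G$ be generated by the first half of the sample, together with the covariates and exceedance indicators of the second half.

At most $n$ cells contain a second-half covariate, and the two halves are independent. So the conclusions of Lemma 1 hold in all these cells, except with probability $n^{-2}$. We work on this event. There $M\ge\sum_k\lfloor S_k/2\rfloor$. Given $\mathcal G$, the pairs are independent.

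Consider a pair in cell $k$, and put $\sigma_i=m(t_k|X_i)/(t_k'-t_k)$. Its rescaled lifetimes have reciprocal hazards $m_i(s)=(\sigma_i+\gamma(X_i)s)/(1+\varepsilon)$ on $[0,1]$. By (3), $\varepsilon=O(e^{-\rho T})$ there.

By (3) and $m=ae^{\gamma\Lambda}$, the function $\sigma_i+\gamma(X_i)s$ varies by a bounded factor on $[0,1]$. The integral of its reciprocal lies in $[1/3,2]$. Hence, using (2) for the last bound,
$$m_i\asymp1,\qquad m_i(s)=\sigma_i+\gamma s+O(h+e^{-\rho T}),\qquad|\sigma_1-\sigma_2|\lesssim r\Omega.$$
Proposition 1 now gives
$$\mathbb E[U-\gamma W|\mathcal G]=(\sigma_2-\sigma_1)\,\mathbb E[\delta_1'\delta_2'\,\mathrm{sign}(E_2-E_1)|\mathcal G]+O(h+e^{-\rho T})=O(B_n).\tag{16}$$

By (A2), the densities $f_i$ are bounded below on $(0,1)$. So $\mathbb E[W|\mathcal G]\gtrsim1$. On the event $\{\delta_1'=\delta_2'=1,\ E_1<E_2\}$,
$$U-\gamma W=(1-\gamma)(E_2-E_1)-2E_1.$$
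This linear function has derivative $-2$ in the direction $(1,1)$. Therefore $\mathrm{Var}(U-\gamma W|\mathcal G)\gtrsim1$. Both $U$ and $W$ are bounded.

By Chebyshev's inequality, $\sum_jW_j\gtrsim M$ except with conditional probability $O(1/M)$. By (16),
$$\mathbb E\Big[\Big|\sum_j(U_j-\gamma W_j)\Big|\ \Big|\ \mathcal G\Big]\lesssim MB_n+\sqrt M.$$
Since $\tilde\gamma_n$ is bounded and $M_n\le n$, Lemma 2 yields part 1.

For part 2, $M\to\infty$ in probability by Lemma 2. Apply Lyapunov's theorem and the law of large numbers conditionally on $\mathcal G$. They give
$$\frac{\sum_j(U_j-\gamma W_j)}{\{\sum_j(U_j-\gamma W_j)^2\}^{1/2}}\xrightarrow{D}\mathcal N(0,1),$$
because the conditional means contribute $O_p(\sqrt MB_n)=o_p(1)$. As $\hat\gamma_n$ is consistent, replacing $\gamma$ by $\hat\gamma_n$ changes the sum of squares by $o_p(M)$. This proves part 2.

Without censoring, the laws of $(E_i,\delta_i')$, $i=1,2$, are determined by $m_1$ and $m_2$. They are therefore within $O(r\Omega+h+e^{-\rho T})$ in total variation. The expectation multiplying $\sigma_2-\sigma_1$ in (16) vanishes when the two laws are equal, so it is of that same order. This proves part 3. ∎

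**Proof of Theorem 2.** We use Le Cam's bound. If $\gamma(x_0)$ is constant under each of two priors, the two values differ by $s$, and the mixtures are within $1/2$ in total variation, then $R_n\ge s/4$. The last condition holds when $\mathsf H^2\le1/4$.

*Part 1.* Fix a nonzero $\gamma_0\in(\gamma_-,\gamma_+)$ and $a_0\in(a_-,a_+)$, and let $m_0(y)=a_0+\gamma_0y$. Define $t$ by $\int_0^tdy/m_0=\rho^{-1}\log(1/\eta)$. Let $C$ have hazard $\kappa/m_0$ before $t$ and zero hazard afterwards.

Under the first law, $Y$ has hazard $1/m_0$. Under the second, its hazard is $1/m_0$ before $t$ and $1/\{(1+\Delta)m_0\}$ after $t$, where $\Delta=\tau(\eta-d(x,x_0))_+$. For small $\tau$, both laws are in $\mathcal P$. Indeed, the second has $m=(1+\Delta)m_0$ and $\varepsilon=\Delta\mathbf 1_{\{y<t\}}$.

The indices at $x_0$ differ by $|\gamma_0|\tau\eta$. The laws differ only for exceedances of $t$ with covariate in $B(x_0,\eta)$. After a common time change, these exceedances are exponential with means $1$ and $1+\Delta$. So $\mathsf H^2\lesssim\eta^2N_1$ for the whole sample.

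*Part 2.* Use the priors (12), whose indices at $x_0$ differ by $\asymp\tau^2\eta$. Call an observation *active* if $Z_i\ge t$ and $\Delta(X_i)>0$. The covariates, the set of active indices and the inactive observations have the same joint law for all parameter values. Condition on them.

Join two active observations when their covariates are within distance $r$. By (A4), distinct connected components involve disjoint sets of blocks. They are therefore independent under both mixtures. The contribution of a component to $\mathsf H^2$ is:

- zero for a single observation, by Lemma 5;
- $O(\eta^2)$ for a size between $2$ and $J$, by Lemma 6;
- at most $2$ for a larger size.

The expected number of edges is at most $N_1N_2$. A component larger than $J$ contains a tree on $J+1$ vertices, and the expected number of such trees is $O(N_1N_2^J)$. Hence $\mathsf H^2\lesssim N_1(\eta^2N_2+N_2^J)$, which is at most $1/4$ when $c$ is small. ∎

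**Proof of Theorem 3.** In the upper bounds we take $T=\rho^{-1}\log(1/\eta)$. Then $\Omega\asymp\eta^{-b}$ if $\gamma_-\ne0$, and $\Omega=1+T$ if $\gamma_-=0$.

*Part 1, upper bound.* Let $\eta=n^{-1/\Theta}$, $h=2\eta$, $r=\eta/\Omega$ and $\ell=1/(T^2\Omega)$. Take the Voronoi partition of a maximal $(r/2)$-separated set, and keep the cells that meet $B(x_0,\eta)$. Each has measure $\gtrsim r^D$. Let $I_k^+$ be the ball of radius $\ell/2$ with the same centre.

The condition $Db<2D+2$ is equivalent to $\Theta>\nu+Db$, which gives (A3). Moreover $B_n\lesssim\eta$, and
$$M_n\gtrsim n\eta^{\nu+D}\min(1,\,n\eta^\nu r^D)\gtrsim\eta^{-2}.$$
For $\gamma_-<0$, the last step uses $\Theta\ge\nu+D+2$ and $2\Theta\ge2\nu+2D+Db+2$. For $\gamma_-\ge0$, the minimum equals $1$. Theorem 1 gives the bound.

*Part 1, lower bound.* Take a maximal $(r/4)$-separated set $(x_k)$, and divide the functions $(1-2d(x,x_k)/r)_+$ by their sum, which is at least $1/2$. Their overlap is bounded, by a comparison of the measures of balls. This proves (A4).

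Let $\eta=c'n^{-1/\Theta}$, with $c'$ small. If $Db\le2$, then $\eta^2N_1\asymp c'^{\,\Theta}$, and Theorem 2(1) applies. If $Db>2$, then $\eta^2N_1N_2\asymp c'^{\,2\Theta}$ and $N_2\lesssim\eta^{Db/2-1}$. So $N_1N_2^J\to0$ for a large fixed $J$ that does not depend on $c'$, and Theorem 2(2) applies.

*Part 2.* Choose $h\asymp(\log n)^{-1/D}$ such that $\mu(B(x_0,h))\ge n^{-1/2}$. Use the single cell $I_1=I_1^+=B(x_0,h)$, with $r=\ell=2h$ and $\eta=h^{1/(1+b)}$. Then (A3) holds, $B_n\lesssim\eta$ and $M_n\ge n^{1/3}$. This gives the upper bound.

For the lower bound, take $\eta^{1+b}=c'(\log n)^{-1/D}$, with $c'$ so small that $\sup_x\mu(B(x,\eta^{1+b}))\le n^{-3}$. Apply Theorem 2(1) if $\gamma_->0$, and Theorem 2(2) with $J=1$ if $\gamma_-<0$. ∎

**Proof of Corollary 1.** Put $b^0=\max(0,b-1/2)<b$. If $r\asymp\eta^{1+b^0}$, then $(r\Omega)^2\lesssim\eta$. Repeat the upper bounds above with this $r$, using Theorem 1(3).

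In the first setting, we obtain $R_n^0\lesssim n^{-1/\Theta'}$ whenever
$$\Theta'\ge\nu+D+\max(2,1+Db^0/2)\qquad\text{and}\qquad\Theta'>\nu+Db.$$
If $2<Db<2D+2$, such a $\Theta'$ can be chosen smaller than $\Theta$. In the second setting, $R_n^0\lesssim(\log n)^{-1/(D(1+b^0))}$. Compare with Theorem 3, which holds for every $c_0<1$. ∎

**Proof of Theorem 4.** Let $\eta=c'n^{-1/(\nu+D+2+Db)}$. Apply the identity of Lemma 5 with a single block, $S=\xi$, and the constant $\Delta=\tau\eta$. Write $\Sigma=\xi+V$.

By (9) and (11), the functions (5) of the second mixture are $\Pi_0$-averages of those with exponent $\alpha+\vartheta$, shift $\Delta\Sigma$ and
$$\Gamma^1=\Gamma_*\,g\,\mathcal D\,V^{-\vartheta}/c_\vartheta.$$
Replace $V^{-\vartheta}$ by $\max(V,1/n)^{-\vartheta}$. Since $\vartheta\log n\to0$, this changes the mixture by $O(n^{-2})$ in total variation. It also makes $\Gamma^1$ admissible when $\tau$ is small.

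Put $\Gamma^0=\Gamma_*g\Upsilon$ and $\bar\Gamma^i_\Sigma=\mathbb E_{\Pi_0}[\Gamma^i|\Sigma]$. These functions are admissible. Since $P$ is affine in $\Gamma$, the two laws
$$\mathbb E\,P(\alpha+i\vartheta,\ \Delta\Sigma,\ \bar\Gamma^i_\Sigma),\qquad i=0,1,\tag{17}$$
are within $O(n^{-2})$ in total variation.

We now realize $\Sigma$ as a function of the direction of $X$. The density of $\Sigma$ is positive on $(0,3)$ and vanishes linearly at both ends. The angle $s$ between $X$ and a fixed axis has density proportional to $\sin^{D-2}s$. The increasing map that carries the law of $s$ to that of $\Sigma$ has derivative of order $s^{(D-3)/2}$ near $0$, and similarly near $\pi$. It is therefore Lipschitz for $D\ge3$. This defines $\Sigma(x)$, and $\Sigma(X)$ is independent of $\|X\|$.

Under hypothesis $i$, use the exponent $\alpha+i\vartheta$ and the shift $\Delta\Sigma(x)\min(1,\|x\|/r)$. Use the function $\bar\Gamma^i_{\Sigma(x)}$ for $\|x\|\ge r$, and $\Gamma_*$ for $\|x\|<r$. The shift is $O(\Delta/r)$-Lipschitz, so both laws are in $\mathcal P$ by Lemma 3. Their indices differ by $\asymp\tau^2\eta$.

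Given $\|X\|\ge r$ and an exceedance of $t$, the laws of $(Z,\delta)$ are those in (17). For an exceedance with $\|X\|<r$, (6) gives $\mathsf H^2\lesssim\eta^2$. The total variation distance between the two laws of $(\|X_i\|,Z_i,\delta_i)_{i\le n}$ is thus
$$O\big(n^{-1}+(n\eta^{\nu+2}r^D)^{1/2}\big).$$
Since $r=\eta^{1+b}$, this is less than $1/2$ for small $c'$. Le Cam's bound completes the proof. ∎
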